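\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}
\title{Event-Triggered Distributed Resource Allocation: A Necessary and Sufficient Switching Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the sequences of undirected graphs on which the event-triggered algorithm of Li, Shi, Qin and Wang solves every smooth convex resource allocation problem. Time is divided into the shortest consecutive windows over which the network is jointly connected. The iterates converge to an optimal solution of every solvable problem if and only if there are infinitely many windows and the average link activity per window is bounded. Neither connectivity of the individual graphs nor a bound on the duration of outages is required. Under this condition, the cost gap is $o(1/N)$ after $N$ windows, and it decays linearly for strongly convex costs and geometric thresholds. When the average is unbounded, however slowly it grows, a solvable problem with unbounded iterates is constructed. The admissible step size is also enlarged by a factor of at least $8/3$, to a value that is exact on every fixed connected graph. Examples apply the criterion to denial-of-service attacks and random switching.
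\end{abstract}
\begin{IEEEkeywords}
Resource allocation, event-triggered mechanism, switching topology, general convexity, multi-agent systems.
\end{IEEEkeywords}

\section{Introduction}
Economic dispatch, bandwidth sharing and load balancing all require a group of agents to divide a fixed supply at least total cost. Distributed algorithms do this by comparing marginal costs between neighbors, and event-triggered mechanisms reduce the number of comparisons that must be transmitted. Because links fail or are attacked, it is important to know how much connectivity such an algorithm needs.

On a fixed graph, Mirror-EXTRA has an $o(1/k)$ rate for convex costs \cite{nos}, and event-triggered methods are developed in \cite{liyang,huang}. For time-varying graphs, the rates in \cite{ldf,doan} assume joint connectivity over intervals of bounded length. The recent method in \cite{kim} allows directed graphs, but assumes strong convexity and strong connectivity at every instant. In \cite{wulu}, a weighted gradient method is applied to a dual problem of resource allocation type, and asymptotic optimality is obtained when the network is only connected infinitely often. Without strong convexity, however, convergence of the cost does not imply convergence of the allocations. Several descent methods are known to have nonconvergent iterates on smooth convex functions \cite{bp}.

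The closest work is that of Li, Shi, Qin and Wang \cite{src}, who combine a Mirror-EXTRA-type recursion with a dynamic triggering rule. Their Theorem~1 states that the iterates converge to an optimal solution when the topology switches among finitely many connected graphs and $h<1/(4\lambda_dl)$. Here $h$ is the step size, $\lambda_d$ is the largest Laplacian eigenvalue and $l$ is a Lipschitz constant of the gradients. Their Remark~3 suggests that sufficiently sparse denial-of-service (DoS) interruptions might be tolerated.

This paper keeps the algorithm of \cite{src} and finds the exact range of networks on which it converges. The contributions are as follows.
\begin{enumerate}
\item A necessary and sufficient condition is given for each individual sequence of weighted undirected graphs. In contrast to \cite{src,ldf,doan,kim}, it permits outages whose duration is proportional to the elapsed time. It also answers the DoS question of \cite{src}: any positive lower density of connected instants suffices, and no set of instants of lower density zero does.
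\item For every graph sequence that violates the condition, a smooth convex problem is constructed on which the algorithm fails. In particular, infinitely-often connectivity as in \cite{wulu} does not even keep the allocations bounded.
\item The step-size bound is raised to at least $2/(3\lambda_dl)$, and the new bound is shown to be exact. A last-iterate rate is obtained without assuming a bounded solution set. The same step sizes give linear convergence under strong convexity, for which \cite{src} requires $h<1/(8\lambda_dl)$.
\end{enumerate}

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\conv$ is the convex hull, $z_+=\max\{z,0\}$ and $\sgn0=0$. Time intervals consist of integers. Local vectors are stacked by omitting the agent index, and $\Pi=(I_n-\frac1n\mathbf1_n\mathbf1_n^T)\otimes I_m$. The letter $K$ denotes positive constants that do not depend on time and may change from line to line.

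\section{Preliminaries}
A network of $n\ge2$ agents is to solve
\begin{equation}\label{P}
\min\ G(X)=\sum_{i=1}^ng_i(X_i)\quad\text{s.t.}\quad\sum_{i=1}^nX_i=\sum_{i=1}^nC_i,
\end{equation}
where $X_i,C_i\in\mathbb R^m$. The feasible set is denoted by $\Omega$.

\begin{assumption}\label{A1}
Each $g_i$ is convex with an $l_i$-Lipschitz gradient, where $l_i>0$, and \eqref{P} has an optimal solution $X^*$.
\end{assumption}

Write $f=G-G(X^*)$, $l=\max_il_i$, $D=\mathrm{diag}\{l_1,\dots,l_n\}$ and $\|X\|_D^2=\sum_il_i\|X_i\|^2$. The graph at time $k\ge0$ has arbitrary weights $a_{ij}(k)=a_{ji}(k)\ge0$, $i\ne j$, and Laplacian $L(k)$. It is assumed that
\[
\Lambda=\sup_k\lambda_{\max}\big(D^{1/2}L(k)D^{1/2}\big)<\infty,
\]
which means that the weights are bounded. Note that $\Lambda\le\lambda_dl$, where $\lambda_d=\sup_k\lambda_{\max}(L(k))$.

Fix any $\mu>0$. A pair $\{i,j\}$ is \emph{heavy} on a time interval if the sum of $a_{ij}(k)$ over that interval is at least $\mu$. Let $\kappa_0=0$, and let $\kappa_{s+1}$ be the least $k>\kappa_s$ such that the heavy pairs on $[\kappa_s,k)$ connect all agents, or $\infty$ if there is no such $k$. The intervals $W_s=[\kappa_s,\kappa_{s+1})$ are called \emph{windows}. A similar rescaling of time is used for consensus in \cite{mg}. Let $N(k)=\max\{s:\kappa_s\le k\}$. The \emph{activity} of an interval is the sum of $\tr L(k)$ over it. The condition studied in this paper is
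\begin{equation}\label{C}
\kappa_s<\infty\ \text{ for all } s,\qquad B:=\sup_{s\ge1}\frac1s\sum_{k<\kappa_s}\tr L(k)<\infty .
\end{equation}
For a finite family of graphs, take $\mu$ to be the smallest positive weight. A window then ends as soon as the union of its graphs is connected. If every graph in the family has an edge, \eqref{C} says that the average window length $\kappa_s/s$ is bounded. The setting of \cite{src} is $\kappa_s=s$.

Two auxiliary geometric lemmas are needed. They adapt the mean-width argument of Manselli and Pucci \cite{mp}; see \cite{ddd} for related length bounds under cone conditions. Both are stated in a fixed finite-dimensional Euclidean space $\mathcal H$.

\begin{lemma}\label{L1}
For each $\epsilon\in(0,1)$ there is $M>0$ with the following property. Let $Q_J$ be a compact convex set containing $x_J$, and let $Q_k=\conv(Q_{k+1}\cup\{x_k\})$ for $0\le k<J$. Suppose that $\|u_k\|\le1$ and $\ip{u_k}{x_k-y}\ge\delta_k\ge0$ for all $y\in Q_{k+1}$. Then, with $\ell=\sum_{k<J}\|x_{k+1}-x_k\|$,
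\[
\sum_{k<J}\delta_k\le\epsilon\ell+M\max_{k\le J}\dist(x_k,Q_J).
\]
\end{lemma}
\begin{proof}
Let $U=\conv\{\pm u_k\}$, $p(v)=\max_{u\in U}\ip uv$ and $H=\max_k\min_{y\in Q_J}p(x_k-y)$. Let $\vol_j$ be the largest $j$-dimensional volume of a parallelepiped spanned by $j$ of the $u_k$ (zero if there are fewer than $j$). The following claim is proved by induction on $j$: for each $\epsilon\in(0,1)$ there are $\eta,M>0$ such that
\begin{equation}\label{ind}
\vol_{j+1}\le\eta\quad\Longrightarrow\quad\sum_{k<J}\delta_k\le\epsilon\ell+MH.
\end{equation}
The case $j=\dim\mathcal H$ gives the lemma, since then $\vol_{j+1}=0$, and $p\le\|\cdot\|$. For $j=0$, take $\eta=\epsilon$ and use $\delta_k\le\ip{u_k}{x_k-x_{k+1}}$.

Let $j\ge1$, and let $\gamma,M'$ be the constants for $j-1$ and $\epsilon/3$. Assume $\vol_{j+1}\le\eta\le\gamma^2/(2j)$. One may also assume $\vol_j>\gamma$, since otherwise the induction hypothesis applies. Let $P$ be the orthogonal projection onto the span of $j$ vectors attaining $\vol_j$. By maximality and Cramer's rule, the coefficients of each $Pu_k$ in this basis lie in $[-1,1]$, so $PU\subseteq jU$. Also $\|(I-P)u_k\|\le\eta/\gamma$. Thus the seminorm $p^\perp(v)=2p((I-P)v)$ satisfies
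\[
p^\perp\le2(j+1)p,\qquad p^\perp\le\zeta\|\cdot\|,\qquad\zeta:=2\eta/\gamma .
\]
For $w\in P(2U)$ define
\[
\Phi_w(k)=\max_{y\in Q_k}\big[\ip wy-p^\perp(y-x_k)\big]-\zeta\sum_{t<k}\|x_{t+1}-x_t\|.
\]
This is nonincreasing in $k$. By convexity, every $y\in Q_0$ has some $y'\in Q_J$ with $p(y-y')\le H$. Since $w\in2jU$, it follows that
\begin{equation}\label{tot}
\Phi_w(0)-\Phi_w(J)\le(4j+2)H+2\zeta\ell .
\end{equation}

Divide $[0,J)$ into consecutive blocks $[a,b)$, ending each block as soon as $j$ of its vectors $u_k$ span a volume larger than $\gamma$, or at $J$. For a block, let $\ell'=\sum_{a\le k<b}\|x_{k+1}-x_k\|$ and $H'=\max_{a\le k<b}\min_{y\in Q_b}p(x_k-y)$. The induction hypothesis applies to $x_a,\dots,x_{b-1}$, with terminal set $Q_{b-1}\supseteq Q_b$ and a seminorm no larger than $p$. Moreover $\delta_{b-1}\le H'$. Hence
\begin{equation}\label{blk}
\sum_{a\le k<b}\delta_k\le\epsilon\ell'/3+(M'+1)H'.
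\end{equation}
The last block has $H'\le H$. Put $\chi=\epsilon/(3M'+3)$, and call any other block \emph{large} if $H'>\chi\ell'$.

In a large block, let $x_e$ attain $H'$. The minimax theorem gives $u^0\in U$ with $\ip{u^0}{x_e-y}\ge H'$ on $Q_b$. Let $u^1,\dots,u^j$ be vectors of the block that span a volume larger than $\gamma$. They satisfy $\ip{u^i}{x_e-y}\ge-\ell'$ on $Q_b$. Therefore each $u=u^0+\sum_it_iu^i$ with $0\le t_i\le\chi/(2j)$ belongs to $2U$ and satisfies $\ip u{x_e-y}\ge H'/2$ on $Q_b$. For $w=Pu$ this gives
\[
\ip wy-p^\perp(y-x_e)\le\ip w{x_e}-H'/2\qquad(y\in Q_b),
\]
so $\Phi_w(b)\le\Phi_w(e)-H'/2\le\Phi_w(a)-H'/2$. By multilinearity and Hadamard's inequality, the $Pu^i$ span a volume of at least $\gamma-j\eta/\gamma\ge\gamma/2$. These $w$ therefore fill a set of $j$-dimensional measure at least $\omega=(\chi/2j)^j\gamma/2$, whereas $P(2U)$ has measure at most $4^j$. Integrating \eqref{tot} over $P(2U)$ yields
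\[
\sum_{\text{large blocks}}H'\le\frac{2\cdot4^j}{\omega}\big((4j+2)H+2\zeta\ell\big).
\]
Since $\omega$ does not depend on $\eta$, one can choose $\eta$ with $4^{j+1}(M'+1)\zeta/\omega\le\epsilon/3$. Summing \eqref{blk} over all blocks proves \eqref{ind}.
\end{proof}

\begin{lemma}\label{L2}
Let $z,x_0,x_1,\dots\in\mathcal H$. Suppose that $\|u_k\|\le1$ and $\ip{u_k}{x_k-y}\ge\delta_k\ge0$ for all $y\in\{z,x_{k+1},x_{k+2},\dots\}$. If $\ell_J\ge\sum_{k<J}\|x_{k+1}-x_k\|$ and $\ell_J\to\infty$, then $\sum_{k<J}\delta_k=o(\ell_J)$.
\end{lemma}
\begin{proof}
Translate so that $z=0$. Suppose that $\sum_{k<J}\delta_k\ge2\epsilon\ell_J$ for infinitely many $J$, where $\epsilon\in(0,1)$. For such $J$, apply Lemma~\ref{L1} with $Q_J=\conv\{0,x_J,\dots,x_{J'}\}$ and let $J'\to\infty$. This gives $y_J\in\{x_0,\dots,x_{J-1}\}$ whose distance from $\hat Q_J=\conv\{0,x_J,x_{J+1},\dots\}$ is at least $\epsilon\ell_J/M$. In particular,
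\[
\epsilon\ell_J/M\le\|y_J\|\le\|x_0\|+\ell_J .
\]
Pass to a subsequence on which $y_J/\|y_J\|\to e$. For fixed $J$ and large $J'$, the point $y_{J'}$ has index at least $J$ and norm at least $\|y_J\|$, so $\|y_J\|y_{J'}/\|y_{J'}\|\in\hat Q_J$. Letting $J'\to\infty$ gives
\[
\Big\|\frac{y_J}{\|y_J\|}-e\Big\|\ge\frac{\epsilon\ell_J}{M(\|x_0\|+\ell_J)}.
\]
The left side tends to $0$ and the right side to $\epsilon/M$, a contradiction.
\end{proof}

\section{Main Results}
Starting from $Z_i(-1)=0$ and any $X_i(0)$, the algorithm of \cite{src} is
\begin{equation}\label{alg}
\begin{aligned}
Z_i(k)&=Z_i(k-1)+r_i(k),\qquad r_i(k)=\sum_{j\ne i}a_{ij}(k)\big(\nabla\hat g_i(k)-\nabla\hat g_j(k)\big),\\
X_i(k+1)&=C_i-2hZ_i(k)+hZ_i(k-1).
\end{aligned}
\end{equation}
Here $\nabla\hat g_i(k)=\nabla g_i(X_i(t))$, where $t\le k$ is the latest trigger time of agent $i$, and $0$ is a trigger time. As in \cite{src}, the held gradient is available to the current neighbors. Let $e_i(k)=\nabla g_i(X_i(k))-\nabla\hat g_i(k)$.

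\begin{assumption}\label{A2}
There is a nonincreasing summable sequence $\alpha(k)\ge0$ such that the triggering rule ensures $\|e_i(k)\|\le\alpha(k)$ for all $i$ and $k$, on every problem.
\end{assumption}

\begin{remark}
The rule of \cite{src} triggers when the error reaches $\theta_i\eta_i(k)+\varpi_i(k)$, where
\[
\varpi_i(k)=\Big(c_i+\frac{\rho_i}{1+\|r_i(k)\|}\Big)\beta_i^k,\qquad\eta_i(k+1)=(1-\tau_i)\eta_i(k)+\varpi_i(k)-\|e_i(k)\|,
\]
all parameters are positive, and $\beta_i,\tau_i<1$. Since $\eta_i(k+1)\le(1-\tau_i)\eta_i(k)+(c_i+\rho_i)\beta_i^k$, Assumption~\ref{A2} holds with $\alpha(k)=\alpha(0)\beta^k$ for any $\beta\in(\max_i\max\{\beta_i,1-\tau_i\},1)$ and a suitable $\alpha(0)$. The assumption also covers transmission at every step, and thresholds such as $1/((k+2)\log^2(k+2))$.
\end{remark}

Put $Y(k)=C-hZ(k-1)$ and $d(-1)=X(0)-C$. Then \eqref{alg} takes the reflected form (cf.\ \cite{mal})
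\begin{equation}\label{refl}
d(k)=-h(L(k)\otimes I_m)\nabla\hat g(k),\qquad Y(k+1)=Y(k)+d(k),\qquad X(k)=Y(k)+d(k-1).
\end{equation}
Thus $Y(k),X(k+1)\in\Omega$ for $k\ge0$. Define
\[
q(k)=-\ip{\nabla\hat g(k)}{d(k)}=h\sum_{i<j}a_{ij}(k)\|\nabla\hat g_i(k)-\nabla\hat g_j(k)\|^2 .
\]
The next lemma provides an energy function that does not involve the graph.

\begin{lemma}\label{L3}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $h>0$ and $h\Lambda<2/3$. There are $c,c'>0$, depending only on $h\Lambda$ and $D$, such that
\[
V(k)=f(Y(k))+(\tfrac12+c)\|d(k-1)\|_D^2+c'\sum_{t\ge k}\alpha(t)^2
\]
satisfies
\begin{equation}\label{dec}
V(k)-V(k+1)\ge c\big(q(k)+\|d(k-1)\|_D^2+\alpha(k)^2\big),\qquad k\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The matrices $L^{1/2}DL^{1/2}$ and $D^{1/2}LD^{1/2}$ have the same eigenvalues, so $\|d(k)\|_D^2\le h\Lambda q(k)$. Choose $c>0$ with $(\frac32+2c)h\Lambda\le1-c$, and put $c''=\sum_i1/(4cl_i)$. Smoothness and Young's inequality give
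\begin{align*}
f(Y(k+1))-f(Y(k))&\le\ip{\nabla G(Y(k))}{d(k)}+\tfrac12\|d(k)\|_D^2,\\
\ip{\nabla G(Y(k))-\nabla G(X(k))}{d(k)}&\le\tfrac12\|d(k-1)\|_D^2+\tfrac12\|d(k)\|_D^2,\\
\ip{\nabla G(X(k))}{d(k)}&\le-q(k)+c\|d(k)\|_D^2+c''\alpha(k)^2 .
\end{align*}
Add these inequalities and take $c'=c+c''$. Then
\[
V(k)-V(k+1)\ge q(k)-(\tfrac32+2c)\|d(k)\|_D^2+c\|d(k-1)\|_D^2+c\alpha(k)^2,
\]
which implies \eqref{dec}.
\end{proof}

\begin{theorem}\label{T1}
Fix a graph sequence, constants $l_1,\dots,l_n$, a step size $h>0$ with $h\Lambda<2/3$, and a triggering rule satisfying Assumption~\ref{A2}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The graph sequence satisfies \eqref{C}.
\item[(ii)] For every $m$, every problem \eqref{P} satisfying Assumption~\ref{A1} and every $X(0)$, the sequence $X(k)$ generated by \eqref{alg} converges to an optimal solution.
\end{enumerate}
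If they hold, then $Z(k)$ converges and
\begin{equation}\label{rate}
\sum_{k=0}^\infty\|X(k+1)-X(k)\|<\infty,\qquad G(X(k))-G(X^*)=o\big(1/N(k)\big).
\end{equation}
If all $\kappa_s$ are finite but $B=\infty$, then there is a problem with $m=n$ satisfying Assumption~\ref{A1} for which $X(k)$, started at $X(0)=C$, is unbounded.
\end{theorem}

\begin{proof}
Steps 1--3 prove sufficiency and \eqref{rate}. Steps 4--7 prove necessity and the last assertion.

\emph{Step 1: Estimates on an interval.} Assume \eqref{C}. One has $\|d(k)\|^2\le h\tr L(k)\,q(k)$. By \eqref{dec} and the Cauchy--Schwarz inequality, an interval $[p,p')$ of activity $A$ satisfies
\begin{equation}\label{len}
\sum_{p\le k<p'}\|d(k)\|\le K\sqrt{A\,(V(p)-V(p'))}.
\end{equation}
Call a window \emph{short} if its activity is at most $4B$. Let $[p,p')$ be a short window and $\Delta=V(p)-V(p')$. For $k\in[p,p')$, \eqref{dec} and \eqref{len} give
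\[
\|\nabla\hat g(k)-\nabla G(Y(p))\|\le\sqrt n\,\alpha(k)+l\|d(k-1)\|+l\|Y(k)-Y(p)\|\le K\sqrt\Delta .
\]
Each heavy pair $\{i,j\}$ has a time $k$ in the window with $\|\nabla\hat g_i(k)-\nabla\hat g_j(k)\|^2\le\Delta/(ch\mu)$. The heavy pairs connect all agents, so
\begin{equation}\label{grad}
\|\Pi\nabla G(Y(p))\|^2\le K\big(V(p)-V(p')\big).
\end{equation}

\emph{Step 2: One sample on each dyadic scale.} Put
\[
T_j=\kappa_{2^j},\qquad\Delta_j=V(T_j)-V(T_{j+1}),\qquad b_j=\sqrt{2^j\Delta_j}.
\]
The interval $[T_j,T_{j+1})$ consists of $2^j$ windows and has activity at most $2^{j+1}B$. By \eqref{len},
\begin{equation}\label{len2}
\sum_{T_j\le k<T_{j+1}}\|d(k)\|\le Kb_j .
\end{equation}
At least half of these windows are short, so $V$ decreases by at most $2^{1-j}\Delta_j$ on some short one. Let $p_j\ge2^j$ be its first instant, and let $x_j=Y(p_j)$. By \eqref{grad} and \eqref{dec}, there is a constant $K_1$ with
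\begin{equation}\label{samp}
\|\Pi\nabla G(x_j)\|\le K_12^{-j}b_j,\qquad\|d(p_j-1)\|_D\le K_12^{-j}b_j .
\end{equation}
Let $\epsilon_j=\big(2^{j+1}c'\sum_{t\ge2^j}\alpha(t)^2\big)^{1/2}$. Monotonicity of $\alpha$ gives
\[
\epsilon_j\le\sqrt{2c'}\sum_{i\ge j}2^{(j-i)/2}\,2^i\alpha(2^i),
\]
so $\sum_j\epsilon_j<\infty$ by Cauchy condensation.

Let $y\in\{X^*,x_{j+2},x_{j+3},\dots\}$. Then $f(y)\le V(T_{j+2})$, while $V(p_j)\ge V(T_{j+1})$. Put $\xi_j=b_j/2+\epsilon_j$. Convexity, the definition of $V$ and \eqref{samp} show that
\[
2^{j+1}\ip{\Pi\nabla G(x_j)}{x_j-y}\ge2^{j+1}\big(f(x_j)-f(y)\big)\ge b_{j+1}^2-K2^{-j}b_j^2-\epsilon_j^2\ge b_{j+1}^2-\xi_j^2
\]
for all $j\ge j_0$, where $j_0$ is chosen so that $K2^{-j_0}\le1/4$.

If $j\ge j_0$ and $b_{j+1}>\xi_j$, the right side is positive and at least $(b_{j+1}-\xi_j)b_j$. In this case let $u_j$ be the unit vector along $\Pi\nabla G(x_j)$, and let $\delta_j=(b_{j+1}-\xi_j)/(2K_1)$. Otherwise let $u_j=0$ and $\delta_j=0$. In both cases, by \eqref{samp},
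\begin{equation}\label{sep}
\ip{u_j}{x_j-y}\ge\delta_j\qquad\text{for }y\in\{X^*,x_{j+2},x_{j+3},\dots\}.
\end{equation}

\emph{Step 3: Summability of $b_j$.} Suppose that $S_J=\sum_{j\le J}b_j\to\infty$. By \eqref{sep} and \eqref{len2}, $\delta_J\le\|x_J-X^*\|\le K(1+S_J)$. Hence $b_{J+1}=O(S_J)$, and so $S_{J+1}=O(S_J)$. Apply Lemma~\ref{L2} separately to the even and odd subsequences of $x_j$, with $z=X^*$ and $\ell_J=KS_{2J+1}$. This gives $\sum_{j<2J}\delta_j=o(S_{2J})$. However,
\[
2K_1\sum_{j<2J}\delta_j\ge\sum_{j_0\le j<2J}\big(b_{j+1}-\tfrac12b_j-\epsilon_j\big)\ge\tfrac12S_{2J}-K,
\]
a contradiction. Thus $\sum_jb_j<\infty$.

By \eqref{len2}, $\sum_k\|d(k)\|<\infty$. It follows from \eqref{refl} that $X(k)$ and $Y(k)$ have finite length and a common limit in $\Omega$, and that $Z(k)$ converges. By \eqref{samp}, $\Pi\nabla G$ vanishes at this limit, which is therefore optimal. Consequently $V(k)\to0$ and
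\[
V(T_j)=\sum_{i\ge j}2^{-i}b_i^2=o(2^{-j}).
\]
Since $V$ is nonincreasing, $V(k)=o(1/N(k))$. Finally, smoothness and the inequality $\|\Pi\nabla G\|^2\le2lf$ on $\Omega$ give $0\le f(X(k))\le2f(Y(k))+l\|d(k-1)\|^2\le KV(k)$ for $k\ge1$. This proves (ii) and \eqref{rate}.

\emph{Step 4: Finitely many windows.} If some $\kappa_s$ is infinite, there is a nonempty proper set $I$ of agents with $\sum_k\sum_{i\in I,j\notin I}a_{ij}(k)<\infty$. Take $m=1$, $g_i(x)=(\min_jl_j)\sqrt{1+x^2}$ and $\sum_iC_i=0$. The only solution is $0$. The gradients are uniformly bounded, so for $k\ge1$ the quantity $|\sum_{i\in I}(X_i(k)-C_i)|$ is bounded by a constant independent of $C$. Choosing $\sum_{i\in I}C_i$ larger than this constant disproves (ii).

From now on, all $\kappa_s$ are finite and $B=\infty$. Then $n\ge3$, because for $n=2$ the activities of the windows are uniformly bounded. After relabeling the agents,
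\begin{equation}\label{deg}
\sup_{s\ge1}\frac{\Gamma(s)}s=\infty,\qquad\Gamma(s)=\sum_{k<\kappa_s}\sum_{j\ne1}a_{1j}(k).
\end{equation}
The construction gives agent~1 two coordinates $a$ and $b$. The coordinate $a$ grows whenever agent~1 has a neighbor and $b$ is positive, whereas $b$ can decrease only a little in each window.

\emph{Step 5: The problem.} Number the resources $0,\dots,n-1$. Let $a$ be the amount of resource $0$ held by agent~1. For $r\ge1$, call the amount of resource $r$ held by agent $i$ the \emph{cell} $(i,r)$. Group the cells into \emph{nodes} as follows. For $2\le r\le n-1$, the cells $(r,r-1)$ and $(r,r)$ form one node, and each remaining cell is a node by itself. The \emph{content} of a node is the sum of its cells. The node $(1,1)$ is the \emph{source}, and its content is denoted by $b$. The node $(n,n-1)$ is the \emph{sink}. The other nodes are \emph{inner}, and their number is denoted by $M$.

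Each pair $\{i,j\}$ gives, for every $r\ge1$, a \emph{link} of weight $a_{ij}(k)$ between the nodes containing $(i,r)$ and $(j,r)$. The links have two properties.
\begin{enumerate}
\item[(P1)] If a set of pairs connects all agents, then its links connect all nodes.
\item[(P2)] For every proper set $I\ni1$ of agents, there is a set $\mathcal J$ of nodes that contains the source but not the sink, such that all links leaving $\mathcal J$ come from pairs leaving $I$.
\end{enumerate}
Property (P1) holds because consecutive resources share a node. For (P2), let $r$ be least with $r+1\notin I$. Take the cells $(i,r')$ with $r'<r$, together with the cells $(i,r)$ with $i\in I$. Since $r\in I$ and $r+1\notin I$, these cells form a union of nodes, and this union has the required properties.

Each agent pays $\varepsilon/2$ times the squared content of each of its inner nodes. Agent~1 pays in addition
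\[
g(a,b)=\sum_{j\ge1}v_jt_j\,\psi\big(b/t_j-2+\phi(a)\big),\qquad t_j=8^{-j}t_0,\qquad v_j=\vartheta t_j/s_j,
\]
where $\phi(a)=\sqrt{1+a^2}-a$ and $\psi(z)=\int_0^z\min\{1,t_+\}\,dt$. The parameters are chosen in the following order: $\varepsilon\in(0,\min_il_i/4]$ in Step~6, then $\vartheta\in(0,1]$ and $t_0>0$ in Step~7, and finally positive integers $s_1<s_2<\cdots$. By \eqref{deg}, the $s_j$ can be taken as large as desired subject to
\begin{equation}\label{sj}
t_j^2\,\Gamma(s_j)/s_j\ge j,\qquad\sum_jv_j\le1,\qquad\sum_jv_jt_j(5+t_j^{-2})\le l_1/2 .
\end{equation}
Step~7 imposes one more lower bound on each $s_j$.

The function $\psi$ is convex and nondecreasing, with $0\le\psi'\le1$ and $\psi'$ $1$-Lipschitz. Also $-2<\phi'<0$ and $0<\phi''\le1$. Hence $g$ is convex and nonnegative, $\partial_ag\le0$, and all costs have $l_i$-Lipschitz gradients. For $a\ge0$ one has $0<\phi(a)\le1$. The $j$th term of $g$ then vanishes together with its gradient if $b\le t_j$, and has $\psi'=1$ if $b\ge3t_j$. Thus, for $a\ge0$,
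\begin{align}
\partial_bg(a,b)&=\sum_{i>j}v_i\le\vartheta t_j/s_{j+1}&&\text{if }3t_{j+1}\le b\le t_j,\ j\ge0,\label{band}\\
-\partial_ag(a,b)&\ge v_jt_j|\phi'(a)|&&\text{if }b\ge3t_j,\ j\ge1.\label{push}
\end{align}

Let $X(0)=C$ have $t_0$ in the source and $0$ in all other coordinates. Consider the allocation with $t_0$ in the cells $(r+1,r)$, $1\le r\le n-1$, with $-t_0$ in the cells $(r,r)$, $2\le r\le n-1$, and with $0$ elsewhere. It is feasible and has cost zero, so Assumption~\ref{A1} holds and $f=G$.

Write $a_X(k),b_X(k)$ and $a_Y(k),b_Y(k)$ for the coordinates $a,b$ of $X(k)$ and $Y(k)$. Only the cost of agent~1 depends on resource $0$, and its held derivative $\hat\partial_ag(k)$ is nonpositive. Therefore
\begin{equation}\label{adyn}
a_Y(k+1)-a_Y(k)=-h\,\hat\partial_ag(k)\sum_{j\ne1}a_{1j}(k)\ge0,\qquad a_X(k)\ge a_Y(k)\ge0 .
\end{equation}

\emph{Step 6: Little resource moves in one window.} Suppose that $\partial_bg(a_X(k),b_X(k))$ equals a constant $v\ge0$ on an interval $[p,p')$ that meets $\omega$ windows. Let $y_\nu(k)$ be the content of node $\nu$ in $Y(k)$. Let $\sigma_k$ be the sum of the absolute values of the cell coordinates of $d(k)$. Define
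\[
\pi_\nu(k)=\varepsilon y_\nu(k+1)\ \text{ for inner }\nu,\qquad\pi_{\rm source}(k)=v,\qquad\pi_{\rm sink}(k)=0,
\]
and let $F_k$ be the sum of $ha_{ij}(k)|\pi_\nu(k)-\pi_{\nu'}(k)|$ over all links $\nu\nu'$. In this step, $K_0$ denotes constants that depend only on $n$, $h$, $\mu$ and the bound on the weights.

For $k\in[p,p')$, the held derivative with respect to any cell of $\nu$ differs from $\pi_\nu(k)$ by at most
\[
w_k=\alpha(k)+\varepsilon(\sigma_k+\sigma_{k-1}).
\]
A link therefore carries the amount $ha_{ij}(k)(\pi_\nu(k)-\pi_{\nu'}(k))$ from $\nu$ to $\nu'$, up to an error of $2ha_{ij}(k)w_k$. In particular,
\begin{equation}\label{sig}
\sigma_k\le2F_k+K_0w_k .
\end{equation}

Consider one window. Before its last instant the heavy pairs do not connect the agents. Hence there is a proper set $I\ni1$ such that the pairs leaving $I$ have total weight at most $K_0$ over the whole window. Take $\mathcal J$ from (P2), and put $v_\nu=v$ on $\mathcal J$ and $v_\nu=0$ elsewhere. Define
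\[
\Psi(y)=\sum_{\{\nu,\nu'\}\text{ inner}}|y_\nu-y_{\nu'}|+M\sum_{\nu\text{ inner}}|y_\nu-v_\nu/\varepsilon| .
\]
The first sum is a weighted sum of the sorted contents, a device familiar from consensus theory \cite{ht}. A subgradient of $\Psi$ at $y(k+1)$ is given by
\[
R_\nu=\sum_{\nu'\text{ inner}}\sgn(\pi_\nu-\pi_{\nu'})+M\sgn(\pi_\nu-v_\nu)
\]
for inner $\nu$, and by $R_\nu=0$ at the source and sink, where $\pi_\nu=v_\nu$. Note that $|R_\nu|\le2M$.

If $\pi_\nu>\pi_{\nu'}$ and $\pi_\nu-v_\nu>\pi_{\nu'}-v_{\nu'}$, then $R_\nu-R_{\nu'}\ge1$. For two inner nodes, this holds because the first sum increases strictly and the last term does not decrease. If only one node is inner, it holds because the first sum has absolute value at most $M-1$. The second inequality excludes the case of no inner node. Moreover, the second inequality follows from the first unless exactly one of the nodes lies in $\mathcal J$ and $\pi_\nu-\pi_{\nu'}\le v$. Hence every link satisfies
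\[
(R_\nu-R_{\nu'})(\pi_\nu-\pi_{\nu'})\ge|\pi_\nu-\pi_{\nu'}|-(4M+1)v\cdot\mathbf 1\{\text{the link leaves }\mathcal J\}.
\]
For $k$ in both the window and $[p,p')$, convexity of $\Psi$ now gives
\begin{equation}\label{psi}
\Psi(y(k+1))-\Psi(y(k))\le\sum_\nu R_\nu\big(y_\nu(k+1)-y_\nu(k)\big)\le-F_k+K_0w_k+K_0v\sum_{i\in I,j\notin I}a_{ij}(k).
\end{equation}

The function $\Psi$ depends on the window, but it differs by at most $M^2v/\varepsilon$ from the function $\Psi_0\ge0$ obtained by setting all $v_\nu=0$. Summing \eqref{psi} over $[p,p')$ and using \eqref{sig} therefore gives
\[
\sum_{p\le k<p'}(F_k+\sigma_k)\le3\Psi_0(y(p))+K_0(1+1/\varepsilon)v\omega+K_0\sum_{p\le k<p'}w_k .
\]
Fix $\varepsilon$ with $4K_0\varepsilon\le1$ for this last constant. Then the terms $\sigma_k$, $k\ge p$, on the right can be absorbed on the left. From now on, $K$ is independent of $\vartheta$, $t_0$ and the $s_j$. The definition of $V$ gives $\Psi_0(y(k))+\sigma_{k-1}\le K\sqrt{V(k)}$ for every $k$. Let
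\[
E(k)=\sqrt{V(k)}+\sum_{t\ge k}\alpha(t),
\]
which is nonincreasing by Lemma~\ref{L3}. It has been shown that
\begin{equation}\label{flow}
\sum_{p\le k<p'}(F_k+\sigma_k)\le K\big(E(p)+v\omega\big).
\end{equation}

Next let $W_s\subseteq[p,p')$. Each link of a heavy pair satisfies $|\pi_\nu(k)-\pi_{\nu'}(k)|\le\sum_{t\in W_s}F_t/(h\mu)$ at some $k\in W_s$. Each $\pi_\nu$ varies by at most $\varepsilon\sum_{t\in W_s}\sigma_t$ on $W_s$. By (P1), such links join every node to the sink, so
\begin{equation}\label{relax}
|y_\nu(\kappa_s+1)|\le K\sum_{k\in W_s}(F_k+\sigma_k)\qquad\text{for every inner }\nu .
\end{equation}

\emph{Step 7: Divergence.} The main claim is that
\begin{equation}\label{slow}
b_X(k)\ge3t_j\qquad\text{for all }j\ge1\text{ and }k<\kappa_{s_j}.
\end{equation}
To prove it, times $0=k_0<k_1<\cdots$ are constructed such that
\begin{equation}\label{inv}
E(k_j)\le\vartheta t_j,\qquad b_Y(k_j)\ge t_j,\qquad b_X(k)\ge3t_j\ \text{ for }k<k_j,
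\end{equation}
and $k_j>\kappa_{s_j}$ for $j\ge1$. Fix $\vartheta$ with $4K\vartheta\le1/8$, where $K$ is valid both in \eqref{flow} and in $\sigma_{k-1}\le KE(k)$. Since $V(0)\le t_0+c'\sum_t\alpha(t)^2$, a sufficiently large $t_0$ gives \eqref{inv} for $j=0$.

Assume \eqref{inv} for some $j$. Then $\sigma_{k-1}\le t_j/8$ for all $k\ge k_j$, and this bounds $|b_X(k)-b_Y(k)|$. If $b_Y(k)>3t_j/4$ for all $k\ge k_j$, then $b_X(k)\ge3t_{j+1}$ for all $k$, and \eqref{slow} holds for all remaining indices. Otherwise let $p>k_j$ be the first time with $b_Y(p)\le3t_j/4$. Then $b_Y(p)\ge5t_j/8$.

Write $s=s_{j+1}$, let $p\in W_{\bar s}$, and put $p'=\kappa_{\bar s+2s+1}$. One has
\begin{equation}\label{stay}
t_j/2\le b_Y(k)\le7t_j/8\qquad\text{for }p\le k\le p'.
\end{equation}
Indeed, if this holds on $[p,k)$, then $3t_{j+1}\le b_X\le t_j$ there. By \eqref{band}, inequality \eqref{flow} applies on $[p,k)$ with $v\le\vartheta t_j/s$ and $\omega\le2s+1$. It gives
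\[
|b_Y(k)-b_Y(p)|\le\sum_{p\le t<k}(F_t+\sigma_t)\le4K\vartheta t_j\le t_j/8,
\]
so \eqref{stay} follows by induction on $k$.

By the same bound with $k=p'$, one of the $s$ windows $W_{s'}$ with $\bar s+s<s'\le\bar s+2s$ has $\sum_{k\in W_{s'}}(F_k+\sigma_k)\le t_j/s$. Set $k_{j+1}=\kappa_{s'}+1$. Then $\kappa_s<k_{j+1}\le p'$, and the last two conditions of \eqref{inv} hold for $j+1$ by the choice of $p$ and \eqref{stay}. The terms of $V(k_{j+1})$ are bounded as follows.
\begin{itemize}
\item By \eqref{relax}, the inner contents of $Y(k_{j+1})$ are at most $Kt_j/s$ in absolute value.
\item By \eqref{stay} and $\psi(z)\le z_+$, the value of $g$ at $Y(k_{j+1})$ is at most $vt_j\le t_j^2/s$.
\item The cell part of $d(\kappa_{s'})$ has norm at most $t_j/s$. Its resource-$0$ part has norm at most $K(t_j^2/s+\alpha(s))$, because $|\partial_ag|\le2vt_j$ in the region of \eqref{band} and $\kappa_{s'}\ge s$.
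\end{itemize}
Hence
\[
E(k_{j+1})\le K\Big(t_j/\sqrt s+t_j^2/s+\sum_{t\ge s}\alpha(t)\Big).
\]
This bound depends neither on the trajectory nor on the other $s_i$. The remaining requirement on $s=s_{j+1}$ is that the bound be at most $\vartheta t_{j+1}$. This completes the induction and proves \eqref{slow}.

Suppose finally that $a_X(k)\le\bar a$ for all $k$. Since $|\phi'|$ is decreasing, \eqref{push}, \eqref{adyn}, \eqref{slow} and \eqref{sj} give
\[
\bar a\ge a_Y(\kappa_{s_j})\ge h|\phi'(\bar a)|\,v_jt_j\Gamma(s_j)-K\sum_t\alpha(t)\ge h\vartheta|\phi'(\bar a)|\,j-K\sum_t\alpha(t)
\]
for every $j$, which is impossible. Thus $X(k)$ is unbounded, and (ii) fails.
\end{proof}

\begin{remark}
Statement (ii) does not involve $\mu$, so \eqref{C} is independent of the choice of $\mu$. Likewise, (i) does not involve the triggering rule. All rules satisfying Assumption~\ref{A2} therefore succeed on exactly the same graph sequences as transmission at every step.
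\end{remark}

\begin{remark}
Theorem~\ref{T1} contains \cite[Theorem~1]{src}, read with $l=\max_il_i$ and with a solution assumed to exist. That theorem is printed with $\min_il_i$, which Example~\ref{E1} shows to be insufficient. The energy function in \cite{src} is defined through the current Laplacian, and its change at a switch is not estimated there. The proof above does not use that argument.
\end{remark}

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} and condition \eqref{C} hold, with $h>0$ and $h\Lambda<2/3$. If every $g_i$ is strongly convex and $\alpha(k)=\alpha(0)\beta^k$ with $\beta\in(0,1)$, then $\|X(k)-X^*\|^2\le K\varrho^{N(k)}$ for some $\varrho\in(0,1)$. For $k\ge1$, the cost gap satisfies a bound of the same form.
\end{theorem}
\begin{proof}
Strong convexity gives $f\le K\|\Pi\nabla G\|^2$ on $\Omega$. Also $\sum_{t\ge p}\alpha(t)^2=\alpha(p)^2/(1-\beta^2)$. By \eqref{grad} and \eqref{dec}, every short window $[p,p')$ satisfies $V(p)\le K(V(p)-V(p'))$, so it reduces $V$ by a fixed factor. At least half of the first $N(k)$ windows are short, and $V$ never increases. Thus $V(k)\le V(0)\varrho^{N(k)}$ for some $\varrho\in(0,1)$. Strong convexity and \eqref{refl} give $\|X(k)-X^*\|^2\le KV(k)$, and $f(X(k))\le KV(k)$ was shown in Step~3.
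\end{proof}

\section{Illustrative Examples}
The examples in this section are analytical. In Examples~\ref{E2}--\ref{E4}, all weights are $0$ or $1$, and $\mu=1$.

\begin{example}[Exactness of the step size]\label{E1}
Fix any connected graph with Laplacian $L$, any $l_i$, and any $h$ with $h\Lambda\ge2/3$. Let $m=1$, $\gamma=2/(3h\Lambda)\le1$ and $g_i(x)=\gamma l_ix^2/2$. Choose $w\ne0$ with $LDw=\Lambda w$, scaled so that $2\gamma l_i|w_i|>\alpha(0)$ whenever $w_i\ne0$. Take $C=w/3$ and $X(0)=w$. Induction in \eqref{refl} gives
\[
X(k)=(-1)^kw,\qquad Y(k)=(-1)^kw/3,\qquad d(k)=-\tfrac23(-1)^kw,
\]
because Assumption~\ref{A2} forces every agent with $w_i\ne0$ to trigger at every step. Hence the bound $h\Lambda<2/3$ cannot be relaxed on any fixed connected graph. For two agents joined by a unit edge with $l_1=1$ and $l_2=19$, one has $\Lambda=20$. The oscillation then occurs at $h=1/30$, although $1/(4\lambda_d\min_il_i)=1/8$.
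\end{example}

\begin{example}[DoS attacks]\label{E2}
Suppose that the graph is connected at the instants of a set $\mathcal S$ and arbitrary at all other instants. Then $\kappa_s$ exceeds the $s$th element of $\mathcal S$ by at most one. If
\[
\liminf_{k\to\infty}\frac{|\mathcal S\cap[0,k)|}{k}>0,
\]
then $\kappa_s=O(s)$, and Theorem~\ref{T1} gives convergence with cost gap $o(1/k)$. The attacker may thus occupy any fraction of time below one, or all the intervals $[4^j,2\cdot4^j)$. Unlike the DoS model of \cite{dt}, no limit is placed on the attack frequency.

Conversely, let $\mathcal S$ be any infinite set of lower density zero. Take three agents, with $\{1,2\}$ always present and $\{2,3\}$ present exactly on $\mathcal S$. Then $\kappa_s-1$ is the $s$th element of $\mathcal S$, so $B=\infty$, and some solvable problem has unbounded iterates. This already happens when the $s$th outage lasts about $\log\log s$ steps.
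\end{example}

\begin{example}[Link frequencies do not decide convergence]\label{E3}
Let the three edges of a triangle be used one at a time in cyclic order. If each turn lasts one step, then $\kappa_s=2s$ and \eqref{C} holds. If the $r$th turn lasts $r$ steps, each edge is still present for one third of the time. However, each window must contain a change of turn, so $N(k)=O(\sqrt k)$ and $B=\infty$. The two schedules have the same time-averaged graph, but only the first solves every convex problem.
\end{example}

\begin{example}[Random switching]\label{E4}
Let the graphs form a stationary ergodic process whose edges of positive probability connect all agents. For some $T$, the union of the graphs on $[0,T)$ is connected with positive probability. By the ergodic theorem, the times $t$ for which the union on $[t,t+T)$ is connected almost surely have positive density. For each such $t$, the interval $(t,t+T]$ contains some $\kappa_s$. Hence $\kappa_s=O(s)$, and the iterates converge almost surely with cost gap $o(1/k)$.
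\end{example}

\section{Conclusion}
This paper characterized the undirected switching networks on which the event-triggered algorithm of \cite{src} solves every smooth convex resource allocation problem. Joint connectivity must recur forever, and the average activity per window must be bounded. The exact step-size limit on fixed graphs, a last-iterate rate and linear convergence under strong convexity were also obtained. The constants in the convex rate are not explicit, and the counterexample uses as many resources as agents. The exact condition for a smaller prescribed number of resources, and for directed graphs, remains open.

\end{document}
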